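# Longest increasing subsequences in non-convex domains: skew shapes, a tacnode-type determinant and the exponent 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longest increasing chain of Poisson points in a domain of size $n$ whose boundary obstructs the straight route. For every connected skew shape we write the distribution as a finite alternating sum of Bessel determinants, extending Gessel's formula. When a wall grazes the route at one point, the fluctuations have order $n^{1/3}$. Their limit law is expressed through the Bertola–Cafasso determinant of the tacnode process, modified so that each family of paths has its own gap. When the optimal curve in a $C^2$ channel consists of segments and finitely many boundary arcs of non-vanishing curvature (at least one), the fluctuations are Gaussian of order $n^{3/8}$. In this case we determine the asymptotic variance and the $n^{1/2}$ correction to the mean, up to two universal positive constants.

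## 1 Introduction

The longest increasing subsequence is one of the basic models leading to the limit laws of random matrix theory. Take a Poisson process of unit intensity in a square of side $n$, and let $L$ be the largest number of its points on an increasing curve. Gessel [Ge] wrote the distribution of $L$ as a Toeplitz determinant, and Baik, Deift and Johansson [BDJ] deduced that $(L-2n)/n^{1/3}$ converges to the Tracy–Widom law $F_2$. The half square was solved by Baik and Rains [BR]. For non-uniform densities the leading order is given by a variational problem [DZ].

Much less is known when the domain is not convex and its boundary is in the way. For lattice models on certain staircase shapes there are expansions in Demazure characters [AGL]; see also [BNN]. For a straight strip of width $n^\nu$, $\nu<2/3$, Dey, Joseph and Peled [DJP] proved Gaussian fluctuations with variance $n^{1-\nu/2+o(1)}$.

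Our starting point is the tacnode process, which describes two families of non-intersecting paths touching at one point [AFvM, DKZ, Jo, FV]. Bertola and Cafasso [BC] wrote its gap probabilities as a Fredholm determinant divided by $F_2$, and noted the resemblance to a conditional probability. Now $F_2$ is also the probability that two independent parabolic Airy processes, facing each other, never meet: one sees this by cutting the longest chain in two. One may then ask for the probability that they do not meet on a *half-line*. For chains, this amounts to placing an obstacle on one side of the route. The analogous question for a single Airy process is answered in [QR], and the location of the unrestricted maximum of the sum is studied in [Liu].

The aim of this paper is to describe the effect of such obstacles. We write points as $(a,b)$, and also use the time $t=(a+b)/2$ and the position $\xi=(a-b)/2$. Increasing curves, or *paths*, are then graphs of 1-Lipschitz functions $\xi(t)$. Let $L_n$ be the length of the longest chain from $(t,\xi)=(0,0)$ to $(n,0)$ within the domain. Borrowing from optics, we distinguish two situations.

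In the *penumbra*, a 1-Lipschitz wall approaches the straight route only at time $\alpha n$, where it reaches the position $\tau n^{2/3}$. Theorem 3.1 states that
$$
\lim_{n\to\infty}\mathbb P\big(L_n\le 2n+sn^{1/3}\big)=\int_{\mathbb R}\partial_u\,\mathbb D\big((u,\infty),(-\infty,v)\big)\Big|_{v=u}\,du, \tag{1.1}
$$
where $\mathbb D$ is the Fredholm determinant on $L^2(\mathbb R_+)\oplus L^2(\mathbb R_+)$
$$
\mathbb D(E_1,E_2)=\det\left(\mathrm{Id}+\begin{bmatrix}0&\mathrm{Ai}(s+\lambda+\lambda')\\ \mathrm{Ai}(s+\lambda+\lambda')&0\end{bmatrix}-\left[\int_{E_j}f_i^-(\lambda,y)f_j^+(\lambda',y)\,dy\right]_{i,j=1}^2\right) \tag{1.2}
$$
and the $f_i^\pm$ are Airy functions times exponentials. For $\alpha=1/2$, the tacnode gap probability of [BC] is $\mathbb D(E,E)/\mathbb D(\emptyset,\emptyset)$.

In the *shadow*, the optimal curve $\gamma$ has to bend around the walls. Suppose that these are $C^2$ and that $\gamma$ follows them along finitely many arcs of non-vanishing curvature. Theorem 4.1 states that $L_n$ is asymptotically Gaussian, with
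$$
\mathrm{Var}\,L_n\sim \sigma^2\,n^{3/4}\int_\gamma\kappa^{1/4},\qquad \mathbb EL_n=2n|\gamma|-(\mu+o(1))\,n^{1/2}\int_\gamma\kappa^{1/2}. \tag{1.3}
$$
Here length and curvature $\kappa$ refer to the metric $da\,db$, and $\sigma,\mu>0$ do not depend on the domain. Thus a smooth obstacle of macroscopic size changes the fluctuation exponent from $1/3$ to $3/8$. We define $\sigma$ and $\mu$ through the directed landscape but do not evaluate them. We do not treat the scales intermediate between penumbra and shadow.

The paper is arranged as follows.

- In the second section we compute the distribution exactly in any connected skew shape, and turn the result into a Fredholm determinant when there is one reflex corner.
- In the third section we prove (1.1) and show how this law degenerates to one or to two Tracy–Widom variables.
- In the fourth section we prove (1.3) and the central limit theorem.
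- In the appendix we state the known results that we use and derive two uniform estimates from them.

**Notation.** Points are ordered coordinatewise in $(a,b)$, and $p<q$ means $p\le q$, $p\ne q$. For $p\le q$ put $d(p,q)=\sqrt{\Delta a\,\Delta b}=\sqrt{\Delta t^2-\Delta\xi^2}$. Let $L_\Omega(p,q)$ be the largest size of a chain of Poisson points $\zeta\in\Omega$ with $p<\zeta\le q$. It is $-\infty$ if $p\not\le q$, and we omit $\Omega$ when it is the whole plane. These passage times are superadditive.

If $\Omega$ is bounded by 1-Lipschitz graphs and $p,q\in\Omega$, every chain lies on a path in $\Omega$: interpolate linearly, then truncate at the walls. Hence
$$
L_\Omega(p,q)=\max_z\,[L_\Omega(p,z)+L_\Omega(z,q)], \tag{1.4}
$$
where $z$ runs over the points of $\Omega$ at any given intermediate time. A family of random variables has *bounded moments* if it is bounded in $L^r$ for every $r<\infty$.

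## 2 Exact evaluation of the distribution in a skew shape

In this section we use the coordinates $(a,b)$. Start from the rectangle with corners $o=(0,0)$ and $e=(A,B)$, and take two finite sets $\mathcal C_L,\mathcal C_R$ of interior points. For $c\in\mathcal C_L$ remove the quadrant $\{a<a_c,\ b>b_c\}$, and for $c\in\mathcal C_R$ remove $\{a>a_c,\ b<b_c\}$. Assume that quadrants of different kinds have disjoint closures. What remains is a connected skew shape $D$ of area $|D|$. We call $o$, $e$ and the corners in $\mathcal C=\mathcal C_L\cup\mathcal C_R$ the *marked points*.

Fix an integer $\ell\ge0$. Given $h\in\mathbb Z^{\mathcal C}$ and $\epsilon\in\{0,1\}^{\mathcal C}$, put $h_c^-=h_c-\epsilon_c$, $h_o=h_o^-=0$ and $h_e=h_e^-=\ell$. Call $(h,\epsilon)$ *admissible* if $h_p\le h_q^-$ for all marked $p<q$. In that case define, for $1\le k\le\ell$,
$$
\begin{aligned}
a_k&=\max\{a_c: c\in\mathcal C_L\cup\{o\},\ h_c^-<k\},& b_k&=\min\{b_c: c\in\mathcal C_L\cup\{e\},\ h_c\ge k\},\\
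a'_k&=\min\{a_c: c\in\mathcal C_R\cup\{e\},\ h_c\ge k\},& b'_k&=\max\{b_c: c\in\mathcal C_R\cup\{o\},\ h_c^-<k\},
\end{aligned}
$$
and
$$
\Delta(h,\epsilon)=\det\big[g_{j-i}(a'_j-a_i,\ b_i-b'_j)\big]_{i,j=1}^\ell,\qquad g_k(x,y)=\mathbf 1_{x>0,\,y>0}\sum_{m\ge\max(0,-k)}\frac{x^m\,y^{m+k}}{m!\,(m+k)!}.
$$
Otherwise put $\Delta(h,\epsilon)=0$.

**Theorem 2.1.** *For every $h\in\mathbb Z^{\mathcal C}$,*
$$
\mathbb P\big(L_D(o,c)=h_c\ \ \forall c\in\mathcal C,\ \ L_D(o,e)\le\ell\big)=e^{-|D|}\sum_{\epsilon\in\{0,1\}^{\mathcal C}}(-1)^{\sum_c\epsilon_c}\,\Delta(h,\epsilon). \tag{2.1}
$$
*Summing over $h\in\{0,\dots,\ell\}^{\mathcal C}$ gives $\mathbb P(L_D(o,e)\le\ell)$.*

For $\mathcal C=\emptyset$ this is Gessel's formula. Each $\Delta(h,\epsilon)$ is a continuum version of the determinants that count non-intersecting lattice paths by their turns [Kr]; we give a direct proof.

**Proof.** *Step 1: inclusion–exclusion.* For a marked $q\neq o$ put $H_q=\max_{p<q}(h_p+L_D(p,q))$, with $p$ marked. If $h_p=L_D(o,p)$ for all marked $p<q$, then $H_q=L_D(o,q)$ by superadditivity. By induction along the order, the event in (2.1) is therefore $\{H_c=h_c\ \forall c,\ H_e\le \ell\}$.

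Expand $\mathbf 1_{H_c=h_c}=\mathbf 1_{H_c\le h_c}-\mathbf 1_{H_c\le h_c-1}$. It remains to show that
$$
\mathcal E=\{L_D(p,q)\le h_q^--h_p\ \text{ for all marked }p<q\}
$$
has probability $e^{-|D|}\Delta(h,\epsilon)$. This event is empty unless $(h,\epsilon)$ is admissible, which we now assume.

*Step 2: labels.* Let $R_k=(a_k,a'_k)\times(b'_k,b_k)$. The four sequences are non-decreasing in $k$. Every corner has $h_c^-<k$ or $h_c\ge k$, so $R_k\subset D$.

Moreover $R_k\neq\emptyset$. Indeed, $a_k\ge a'_k$ would give $c\in\mathcal C_L$ and $c'\in\mathcal C_R$ with $a_c\ge a_{c'}$ and $h_c^-<k\le h_{c'}$. Disjointness of the quadrants forces $c'<c$, contradicting admissibility. In the same way $b'_k<b_k$.

Read the Poisson points of $D$ in order of increasing $b$. Give $\zeta$ the least label that exceeds $h_p$ for all marked $p<\zeta$ and exceeds the labels of all Poisson points smaller than $\zeta$. This label equals $\max_p(h_p+L_D(p,\zeta))$. So $\mathcal E$ holds if and only if the label of each $\zeta$ is at most $h^-_q$ for all marked $q>\zeta$.

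For almost every $\zeta=(a,b)\in D$ and $c\in\mathcal C_L$, we have $c<\zeta$ iff $b>b_c$, and $\zeta<c$ iff $a<a_c$. For $c\in\mathcal C_R$ the same holds with $a$ and $b$ exchanged. Thus $\zeta\in R_k$ iff $h_p<k\le h_q^-$ for all marked $p<\zeta<q$. Hence $\mathcal E$ says that each point lies in the rectangle indexed by its label.

At height $b$, call $k\in\{1,\dots,\ell\}$ *alive* if $b<b_k$, and *active* if also $b>b'_k$. Let $x_k$ be the abscissa of the last point labelled $k$, with initial value $a'_k$. Put $m_k=\max(a_k,x_{k-1})$ if $k-1$ is alive, and $m_k=a_k$ otherwise. As long as $\mathcal E$ has not been violated, the following two facts hold by induction.

- The alive $x_k$ are non-decreasing in $k$.
- A new point $(a,b)$ gets the label $k$ and lies in $R_k$ exactly when $k$ is active and $m_k<a<x_k$.

To see the second fact, take a point of $R_k$. The inequality $a<x_k$ says that no smaller point has a label $\ge k$. A label below $k$ is excluded iff $k=1$, or $b>b_{k-1}$, or $a>a'_{k-1}$, or some smaller point has the label $k-1$. Together these alternatives say that $k-1$ is not alive or $a>x_{k-1}$. The first fact is then preserved.

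*Step 3: the backward equation.* Let $\mathcal V(b,x)$ be the total Lebesgue measure of the allowed continuations from the state $x$ at height $b$, the empty continuation having mass 1. Then $\mathbb P(\mathcal E)=e^{-|D|}\mathcal V(0,a')$, and
$$
-\partial_b\mathcal V=\sum_{k\text{ active}}\int_{m_k}^{x_k}\mathcal V\big|_{x_k=a}\,da .\tag{2.2}
$$
The function $\mathcal V$ is continuous across the heights $b_k,b'_k$, and equals 1 when no index is alive. By iteration, these conditions have only one bounded solution. We check that they are satisfied by
$$
\det\big[g_{j-i}(x_j-a_i,\ b_i-\max(b,b'_j))\big]_{i,j\text{ alive}} .
$$

Let $C_k(a)$ be the column $(g_{k-i}(a-a_i,b_i-b))_i$. Since $\partial_yg_k=g_{k-1}$, the operator $-\partial_b$ replaces each active column $C_k(x_k)$, in turn, by $C_{k-1}(x_k)$. We also have $\partial_xg_{k-1}=g_k$, and $g_k(0+,y)=0$ for $k<0$. So $C_{k-1}$ has no jump to the right of $a_k$, and
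$$
\int_{m_k}^{x_k}C_k(a)\,da=C_{k-1}(x_k)-C_{k-1}(m_k+).
$$
The last column contributes nothing to the determinant. If $k-1$ is alive and $m_k=x_{k-1}$, it repeats column $k-1$. Otherwise $m_k=a_k$, and this column and all earlier ones vanish in the rows $i\ge k$. This proves (2.2).

Continuity at the heights $b'_j$ is clear. As $b\uparrow b_i$, row $i$ tends to 1 on the diagonal and to 0 on its right. The determinant therefore tends to its minor on the indices that remain alive. **Q.E.D.**

### 2.1 From the finite determinant to a Fredholm determinant

Suppose that the only corner is $c=(a,b)\in\mathcal C_L$, so that $D$ is L-shaped. Put $\bar a=A-a$, $\bar b=B-b$ and $J_{a,b}(k)=[z^k]\,e^{az-b/z}$. For $\lambda\in\mathbb N=\{0,1,\dots\}$ and $y\in\mathbb Z$ let
$$
\begin{aligned}
\mathsf f_1^+(\lambda,y)&=J_{a,b}(y+\lambda),&\mathsf f_2^+(\lambda,y)&=J_{\bar b,\bar a}(\ell+1-y+\lambda),\\
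\mathsf f_1^-(\lambda,y)&=J_{b,a}(y+\lambda),&\mathsf f_2^-(\lambda,y)&=J_{\bar a,\bar b}(\ell+1-y+\lambda).
\end{aligned}
$$
Write $\mathsf f_i^-\otimes\mathsf f_j^+$ for the kernel $\mathsf f_i^-(\lambda,y)\mathsf f_j^+(\lambda',y)$.

**Proposition 2.1.** *For admissible $(h,\epsilon)$ we have $e^{-|D|}\Delta(h,\epsilon)=\det\mathcal G(h^-,h)$ on $\ell^2(\mathbb N)\oplus\ell^2(\mathbb N)$, where*
$$
\mathcal G(h^-,h)=\mathrm{Id}+\begin{bmatrix}-\sum_{y>h^-}\mathsf f_1^-\otimes\mathsf f_1^+&\ \ \sum_{y>h}\mathsf f_1^-\otimes\mathsf f_2^+\\[2pt] \ \ \sum_{y\le h^-}\mathsf f_2^-\otimes\mathsf f_1^+&-\sum_{y\le h}\mathsf f_2^-\otimes\mathsf f_2^+\end{bmatrix}. \tag{2.3}
$$

This extends the Bessel case of the Borodin–Okounkov identity [BO]. As in [Bö], the proof uses Jacobi's identity for complementary minors.

**Proof.** Let $\mathsf E(x,y)$ be the operator on $\ell^2(\mathbb Z)$ with entries $[z^{j-i}]\,e^{x/z+yz}$. These operators form a commutative group. The operator $\mathsf E(x,0)$ is lower triangular, and $\mathsf E(0,y)$ is upper triangular. Denote compressions by a bar, and put
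$$
U=\mathsf E(-a,0)|_{\le h^-}\oplus\mathrm{Id}\oplus\mathsf E(0,-\bar b)|_{>h},\qquad \mathcal M=U\,\mathsf E(-\bar a,-b).
$$
The rows of $\mathcal M$ with $i\le h^-$, $h^-<i\le h$ and $i>h$ are those of $\mathsf E(-A,-b)$, $\mathsf E(-\bar a,-b)$ and $\mathsf E(-\bar a,-B)$ respectively. Conjugating by $(-1)^i$ shows that $\Delta(h,\epsilon)$ is the principal minor of $\mathcal M$ on $\{1,\dots,\ell\}$.

Let $Q_-,Q_+$ be the projections on the indices $\le0$ and $>\ell$, and let $Q=Q_-+Q_+$. Put
$$
S_1=\mathsf E(0,b)|_{\le0}\oplus\mathrm{Id}\oplus\mathsf E(\bar a,0)|_{>\ell},\qquad S_2=\mathsf E(A,0)|_{\le0}\oplus\mathrm{Id}\oplus\mathsf E(0,B)|_{>\ell}.
$$
Triangularity gives
$$
\begin{aligned}
Q_-\mathsf E(\bar a,b)&=S_2Q_-\mathsf E(-a,b),& U^{-1}Q_-&=\mathbf 1_{\le h^-}\,\mathsf E(a,-b)\,Q_-S_1,\\
Q_+\mathsf E(\bar a,b)&=S_2Q_+\mathsf E(\bar a,-\bar b),& U^{-1}Q_+&=\mathbf 1_{>h}\,\mathsf E(-\bar a,\bar b)\,Q_+S_1.
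\end{aligned}
$$
Let $\mathcal M'=S_1\mathcal MS_2$, and parametrize the two half-lines by $-\lambda$ and $\ell+1+\lambda$. These identities say that $Q\mathcal M'^{-1}Q=\mathcal G(h^-,h)$. Each block of $\mathcal G-\mathrm{Id}$ is a Hankel matrix with superexponentially decaying entries times a bounded operator, so it is trace class. Jacobi's identity gives
$$
\Delta(h,\epsilon)=\det\mathcal M'\cdot\det\mathcal G(h^-,h).
$$

Now $\mathcal M'=e^{X_1}e^{X_2}e^{X_3}e^{X_4}$, where each $X_i$ is tridiagonal, has zero diagonal, and is Toeplitz near $\pm\infty$. The sum $\sum X_i$ and the commutators $[X_i,X_j]$ have finitely many non-zero entries. Higher commutators are thus traceless, and differentiating $\log\det\prod_ie^{\theta X_i}$ in $\theta$ gives the Helton–Howe–Pincus formula
$$
\log\det\mathcal M'=\tfrac12\sum_{i<j}\mathrm{tr}[X_i,X_j].
$$
A change of $\ell,h,h^-$ perturbs the $X_i$ by finite-rank operators, so it leaves these traces unchanged. Take $h^-=h$ and $\ell=2h\to\infty$. Then $\mathbb P(\mathcal E)\to1$ and $\det\mathcal G\to1$, whence $\det\mathcal M'=e^{|D|}$. **Q.E.D.**

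## 3 The penumbra distribution as an integral of determinants

From now on points are written as $(t,\xi)$ unless stated otherwise. We denote by $\mathcal L$ the directed landscape (see the appendix).

**Definition 3.1.** For $\alpha>0$, $\tau\in\mathbb R$ and any $\omega>|\tau|/\alpha$, let
$$
\mathrm{Ai}_\alpha^{(\tau)}(y)=\int_{\omega+i\mathbb R}e^{\alpha\zeta^3/3+\tau\zeta^2-y\zeta}\frac{d\zeta}{2\pi i}=\alpha^{-1/3}e^{\frac{2\tau^3}{3\alpha^2}+\frac{\tau y}\alpha}\,\mathrm{Ai}\big(\alpha^{-1/3}y+\alpha^{-4/3}\tau^2\big).
$$
For $0<\alpha<1$ and $s\in\mathbb R$, the determinant $\mathbb D(E_1,E_2)$ is the Fredholm series of (1.2), with
$$
f_1^\pm(\lambda,y)=\mathrm{Ai}_\alpha^{(\pm\tau)}(y+\lambda),\qquad f_2^\pm(\lambda,y)=\mathrm{Ai}_{1-\alpha}^{(\pm\tau)}(s-y+\lambda).
$$

**Theorem 3.1.** *Let $0<\alpha<1$ and $\tau\in\mathbb R$. Let $\psi$ be 1-Lipschitz on $[0,1]$, with $\psi(\alpha)=0$ and $\psi<0$ elsewhere. Put $\Omega_n=\{\xi\ge n\psi(t/n)+\tau n^{2/3}\}$ and $L_n=L_{\Omega_n}((0,0),(n,0))$. Then $n^{-1/3}(L_n-2n)$ converges in law to*
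$$
\Xi_{\alpha,\tau}=\max_{x\ge\tau}\,[\mathcal L(0,0;x,\alpha)+\mathcal L(x,\alpha;0,1)],
$$
*and, for every $s\in\mathbb R$,*
$$
\mathbb P(\Xi_{\alpha,\tau}\le s)=\int_{\mathbb R}\partial_u\,\mathbb D\big((u,\infty),(-\infty,v)\big)\Big|_{v=u}\,du. \tag{3.1}
$$

**Proof.** *Step 1: convergence.* Let $\mathcal L_n$ be as in (A.2), and put $U_n(x)=\mathcal L_n(0,0;x,\alpha)+\mathcal L_n(x,\alpha;0,1)$. By (1.4),
$$
n^{-1/3}(L_n-2n)\le\sup_{x\ge\tau}U_n(x).
$$
For $x\in[i,i+1]$, prolong the first path to the point $((1+\alpha)n,\,in^{2/3})$, using Lemma A.2 with $N=n$, $w\equiv in^{2/3}$ and $v=0$. Prolong the second path backwards in the same way. Superadditivity and (A.1) give $U_n\le Y_i-i^2$ on $[i,i+1]$, where the $Y_i$ have bounded moments. So $\sup_{x\ge R}U_n\to-\infty$ in probability as $R\to\infty$, uniformly in $n$. By (A.2), the upper bound converges in law to $\Xi_{\alpha,\tau}$.

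For the lower bound, fix $\varepsilon>0$ and a finite set $F\subset[\tau,\infty)$. For $x\in F$ put $p^\pm_x=((\alpha\pm\varepsilon)n,\,xn^{2/3})$. The half-plane $\{\xi\ge xn^{2/3}\}$ avoids the obstacle. Hence (A.1) bounds $L_{\Omega_n}(p_x^-,p_x^+)$ below by $4\varepsilon n$, up to an error $O((\varepsilon n)^{1/3})$ in $L^1$.

For $|t-\alpha n|\ge\varepsilon n$ the wall is at a distance of order $n$ from the axis. A path that reaches it loses an amount of order $n$ in $2d$. By Lemma A.1, with probability tending to one, the unrestricted optimal paths from $(0,0)$ to $p_x^-$ and from $p_x^+$ to $(n,0)$ therefore lie in $\Omega_n$. On this event
$$
n^{-1/3}(L_n-2n)\ge\max_{x\in F}\,[\mathcal L_n(0,0;x,\alpha-\varepsilon)+\mathcal L_n(x,\alpha+\varepsilon;0,1)]-Y,\qquad \mathbb E|Y|\le C|F|\varepsilon^{1/3}.
$$
Let $n\to\infty$, then $\varepsilon\to0$, and finally let $F$ increase to a dense subset of $[\tau,\infty)$. The two bounds have the same limit law.

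*Step 2: the formula.* The limit does not depend on $\psi$, so we take $\psi(t)=-|t-\alpha|$. This is the L-shape of Section 2.1, with $A=B=n$ and
$$
a=\alpha n+\tau n^{2/3},\qquad b=\alpha n-\tau n^{2/3}.
$$
Let $k=2\alpha n+yn^{1/3}$ be an integer. In Cauchy's formula for $J_{a,b}(k)$ put $z=e^{\zeta n^{-1/3}}$, with $\zeta=\omega+i\eta$ and $|\eta|\le\pi n^{1/3}$. For fixed $\zeta$,
$$
az-b/z-k\log z=(a-b)+\alpha\zeta^3/3+\tau\zeta^2-y\zeta+o(1).
$$
On the whole contour,
$$
\mathrm{Re}(az-b/z)=\big(2(\alpha\omega+\tau)n^{2/3}+O(1)\big)\cos(\eta n^{-1/3}),
$$
which gives domination by $Ce^{-c\eta^2}$. Consequently
$$
n^{1/3}e^{b-a}J_{a,b}(k)\to\mathrm{Ai}^{(\tau)}_\alpha(y),\qquad \big|n^{1/3}e^{b-a}J_{a,b}(k)\big|\le C_\omega e^{-\omega y}. \tag{3.2}
$$
The limit is locally uniform, and the bound holds for all $y$ and each large $\omega$. The other three Bessel functions are treated in the same way. The factors $e^{\pm(a-b)}$ cancel in each product $\mathsf f_i^-\otimes\mathsf f_j^+$.

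Now let $\ell=2n+sn^{1/3}$ and $h=2\alpha n+un^{1/3}$, with $s,u$ in a compact set, and rescale $\lambda,\lambda'$ by $n^{1/3}$. Apply (3.2) with exponent $2\omega$ to $\mathsf f^-_i$ and with exponent $\omega$ to $\mathsf f_j^+$. The rescaled kernel of $\mathcal G(h,h)-\mathrm{Id}$ is then bounded by $Ce^{-\omega(\lambda+\lambda')}$, and it converges to the value at $v=u$ of
$$
\mathbb K_{u,v}=\begin{bmatrix}-\int_u^\infty f_1^-\otimes f_1^+\,dy&\ \ \int_v^\infty f_1^-\otimes f_2^+\,dy\\[2pt] \ \ \int_{-\infty}^uf_2^-\otimes f_1^+\,dy&-\int_{-\infty}^vf_2^-\otimes f_2^+\,dy\end{bmatrix}.
$$
Multiplying Laplace transforms shows that the integrals of $f_1^-\otimes f_2^+$ and $f_2^-\otimes f_1^+$ over all $y\in\mathbb R$ both equal $\mathrm{Ai}(s+\lambda+\lambda')$. Hence
$$
\det(\mathrm{Id}+\mathbb K_{u,v})=\mathbb D\big((u,\infty),(-\infty,v)\big).
$$

The operator $\mathcal R=\mathcal G(h,h)-\mathcal G(h-1,h)$ has rank one, so $\det(\mathcal G+\theta\mathcal R)$ is affine in $\theta$. Theorem 2.1 and Proposition 2.1 give
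$$
n^{1/3}\,\mathbb P\big(L(o,c)=h,\ L_n\le\ell\big)=\det\big(\mathcal G(h,h)+n^{1/3}\mathcal R\big)-\det\mathcal G(h,h).
$$
The rescaled kernel of $n^{1/3}\mathcal R$ obeys the same exponential bound and converges to the rank-one kernel $\partial_u\mathbb K_{u,v}$. By Hadamard's inequality, the right side converges to the integrand of (3.1), locally uniformly in $(s,u)$.

Sum over $h$. Since $n^{-1/3}(L(o,c)-2\alpha n)$ is tight, large values of $|u|$ contribute arbitrarily little, uniformly in $n$ and $s$. So the distribution functions converge to the right side of (3.1), which is continuous in $s$. **Q.E.D.**

**Remark 3.1 (The tacnode determinant).** Take $\alpha=1/2$. In the one-time operator $\mathbb H$ of [BC, Theorem 3.2], take the pressure $2^{-2/3}s$ and the time $2^{2/3}\tau$, and eliminate the third component by a Schur complement. After an affine change of the space variable, the numerator of that theorem becomes $\mathbb D(E,E)$ and its denominator becomes $\mathbb D(\emptyset,\emptyset)=F_2(s)$. There the two families of paths share one gap. In (3.1) each has its own half-line, and one integrates over the point that separates them.

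### 3.1 From the penumbra to the Tracy–Widom distributions

As $\tau\to-\infty$, $\Xi_{\alpha,\tau}$ increases to $\mathcal L(0,0;0,1)$, whose law is $F_2$. In the other direction, (A.4) gives
$$
\Xi_{\alpha,\tau}+\frac{\tau^2}{\alpha(1-\alpha)}\overset{d}{=}\max_{x\ge0}\Big[\mathcal L(0,0;x,\alpha)+\mathcal L(x,\alpha;0,1)-\frac{2\tau x}{\alpha(1-\alpha)}\Big].
$$
As $\tau\to+\infty$ the right side decreases to its value at $x=0$. This is $\alpha^{1/3}\chi_1+(1-\alpha)^{1/3}\chi_2$, where $\chi_1,\chi_2$ are independent with law $F_2$.

## 4 Fluctuations in the shadow of a curved wall

**Definition 4.1.** A *channel* is a set $\Omega=\{0\le t\le1,\ \psi_-(t)\le\xi\le\psi_+(t)\}$, where $\psi_-<\psi_+$ belong to $C^2[0,1]$ and $|\psi_\pm'|<1$. A *regular string* in $\Omega$ is a $C^1$ function $\gamma$ with graph in $\Omega$ and $\gamma(0)=\gamma(1)=0$, together with a non-empty finite family of *arcs*. These are disjoint closed subintervals of $(0,1)$ of positive length such that:

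- on each arc, either $\gamma=\psi_-$ and $\psi_-''<0$, or $\gamma=\psi_+$ and $\psi_+''>0$;
- on each remaining interval, $\gamma$ is affine.

We put
$$
\kappa=\frac{|\gamma''|}{(1-\gamma'^2)^{3/2}},\qquad|\gamma|=\int_0^1\sqrt{1-\gamma'^2}\,dt,\qquad \int_\gamma\kappa^\nu=\int_0^1\kappa^\nu\sqrt{1-\gamma'^2}\,dt .
$$

This is the shape of a string pulled taut through the channel. A regular string exists, for instance, if $\psi_+\equiv1$ and $\psi_-$ is negative at $0$ and $1$, positive somewhere, and has $\psi_-''<0$.

**Theorem 4.1.** *There are universal constants $\sigma,\mu\in(0,\infty)$ with the following property. Let $\Omega$ be a channel with a regular string $\gamma$, and let $L_n=L_{n\Omega}((0,0),(n,0))$. Then, as $n\to\infty$,*
$$
\mathrm{Var}\,L_n=(\sigma^2+o(1))\,n^{3/4}\int_\gamma\kappa^{1/4},\qquad\mathbb EL_n=2n|\gamma|-(\mu+o(1))\,n^{1/2}\int_\gamma\kappa^{1/2},
$$
*and $(L_n-\mathbb EL_n)/\sqrt{\mathrm{Var}\,L_n}$ converges in law to a standard Gaussian.*

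The exponent has a simple explanation. A path that leaves the wall for a time $N$ loses about $N^3/n^2$ through curvature and gains about $N^{1/3}$ from the randomness. The two balance at $N=n^{3/4}$, so an arc splits into $n^{1/4}$ pieces, each fluctuating by $n^{1/4}$. The same balance of scales occurs in wetting in random media [LF] and for area-constrained polymers [BGH]. The idea of deducing a central limit theorem from an approximate decomposition into independent blocks is that of [CD, DJP].

### 4.1 From an arc to a sequence of slabs

Put $w(t)=n\gamma(t/n)$ and $\varphi(v)=-2v/\sqrt{1-v^2}$. Define
$$
\Phi(t,\xi)=2\int_0^t\sqrt{1-w'^2}+\varphi(w'(t))\,(\xi-w(t)),\qquad\bar L(p,q)=L_{n\Omega}(p,q)-\Phi(q)+\Phi(p).
$$
On a straight part of slope $v$, the increment of $\Phi$ is the linear function $\Lambda_v\ge2d$ of (A.5).

Until the proof of the theorem we consider a single arc $\mathcal A$. By reflection we may assume that it lies on $\psi_-$. Constants may depend on the channel, and $n$ is large.

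Let $N(t)=(n/\kappa(t/n))^{3/4}$. The measure $\sqrt{1-w'^2}\,dt/N(t)$ gives $n\mathcal A$ the mass $n^{1/4}\int_{\mathcal A}\kappa^{3/4}$. Let $m$ be the integer part of this mass, and cut $n\mathcal A$ into $m$ intervals of equal mass at times $t_0<\dots<t_m$. Put
$$
p_k(x)=(t_k,\ w(t_k)+xn^{1/2}),\qquad K_k(x,y)=n^{-1/4}\,\bar L\big(p_k(x),p_{k+1}(y)\big)\qquad(x,y\ge0),
$$
with $K_k=-\infty$ if one of the two points is outside $n\Omega$.

**Lemma 4.1.** *There are $c,C>0$ and variables $Y_k\ge1$ with bounded moments such that*
$$
K_k(x,y)\le Y_k-c(x+y)\quad(x,y\ge0),\qquad K_k(x,y)\ge-Y_k-C(x^2+y^2)\quad(0\le x,y\le n^{1/5}).
$$

**Proof.** Write $p=p_k(x)$ and $q=p_{k+1}(y)$, and let $v$ be the value of $w'$ at the middle of the slab. On the arc, $\varphi(w'(t))$ increases at a rate comparable to $1/n$, and the slab has duration comparable to $n^{3/4}$. Together with (A.5) this gives
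$$
n^{-1/4}\big[\Phi(q)-\Phi(p)-\Lambda_v(p,q)\big]=c_kx+c'_ky+O(1),\qquad c_k,c_k'\in[2c,C]. \tag{4.1}
$$

Let $x\in[i,i+1]$ and $y\in[j,j+1]$. Let $p^-$ be the point of the curve $w+in^{1/2}$ at time $t_k-n^{3/4}$. Let $q^+$ be the point of $w+jn^{1/2}$ at time $t_{k+1}+n^{3/4}$. Superadditivity gives
$$
L(p,q)\le L(p^-,q^+)-L(p^-,p)-L(q,q^+).
$$
Apply (A.1) and $2d\le\Lambda_v$ to the first term, and Lemma A.2 to the other two. We obtain
$$
n^{-1/4}(L-\Lambda_v)(p,q)\le Y_{ij}
$$
for all such $x,y$, where the $Y_{ij}\geq0$ have bounded moments.

For the lower bound let $i,j\le n^{1/5}$, and cut the slab into thirds. At the two intermediate times take the points at distances $(i+\beta)n^{1/2}$ and $(j+\beta)n^{1/2}$ from the wall. Here $\beta$ is a constant large enough that the chord between them clears the wall. The slope of this chord is $v+O((1+|i-j|)n^{-1/4})$. Use (A.1) for $T$ and (A.5) on the middle third, and Lemma A.2 on the outer thirds. All regions involved are within $O(n^{3/4})$ of the wall, so they do not reach the other wall. After enlarging $Y_{ij}$,
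$$
n^{-1/4}(L_{n\Omega}-\Lambda_v)(p,q)\ge-Y_{ij}-C(1+i+j)^2 .
$$
Finally, $\mathbb E\,(Y_{ij}-c(i+j))_+^r\le C_r(1+i+j)^{-3}$ for every $r$. So $Y_k=C+\sup_{i,j}(Y_{ij}-c(i+j))_+$ has bounded moments, and (4.1) gives both claims. **Q.E.D.**

Fix a number $\rho\in(1,2)$, to be chosen in Section 4.2. Define reference points $q_k=p_k(\rho_k)$ by $\rho_0=\rho_m=0$ and
$$
\rho_k\,n^{1/2}=\rho\,N(t_k)^{2/3}\sqrt{1-w'(t_k)^2}\qquad(0<k<m).
$$
The $\rho_k$ are bounded. By (1.4),
$$
W(k_0,k_1):=n^{-1/4}\,\bar L(q_{k_0},q_{k_1})=\max_x\sum_{k_0\le l<k_1}K_l(x_l,x_{l+1}),
$$
where $x_{k_0}=\rho_{k_0}$ and $x_{k_1}=\rho_{k_1}$. Let $W^{\rm free}(k_0,k_1)$ be the same maximum with both ends free.

**Lemma 4.2.** *For $k_0\le k\le k_1$, the non-negative variables*
$$
W(k_0,k_1)-W(k_0,k)-W(k,k_1)\qquad\text{and}\qquad W^{\rm free}(k_0,k_1)-W(k_0,k_1)
$$
*have bounded moments, uniformly in $n,k_0,k,k_1$.*

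**Proof.** Assume $k_0<k_1$, and let $(x_l)$ be a maximizer, with pinned or free ends. Put
$$
Y=\max_l\,Y_l\,(1+|l-k|)^{-1/2},\qquad S(R)=\sum_{|l-k|\le R}x_l .
$$
The variable $Y$ has bounded moments, so $\mathbb P(Y>n^{1/30})$ decays faster than any power of $n$. The two differences are at most $Cn$ plus the number of Poisson points in $n\Omega$. We may therefore assume $Y\le n^{1/30}$.

Let $R$ be a power of 2. If $k-2R\ge k_0$, choose $i\in[k-2R,k-R)$ with $x_i\le S(2R)/R$. If $k+2R\le k_1$, choose $j\in(k+R,k+2R]$ in the same way. Replace $x_l$ by $\rho_l$ for $i<l<j$. On a side where no index was chosen, extend the replacement up to and including the end. The sum cannot increase, so Lemma 4.1 gives
$$
S(R)\le C_1YR^{3/2}+C_1\big(S(2R)/R\big)^2\qquad\text{if }S(2R)/R\le n^{1/5}. \tag{4.2}
$$
For $R\ge m$ no index is chosen, and both the last term and the condition can be dropped.

We now descend from the power of 2 in $[m,2m)$. Suppose that $S(2R)\le2C_1Y(2R)^{3/2}$. Since $m=O(n^{1/4})$, we have $S(2R)/R\le6C_1YR^{1/2}\le n^{1/5}$. Then (4.2) yields
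$$
S(R)\le C_1YR^{3/2}+36C_1^3Y^2R\le2C_1YR^{3/2}\qquad\text{whenever }R\ge(36C_1^2Y)^2 .
$$
So the bound $S(R)\le 2C_1YR^{3/2}$ holds for some $1\le R\le CY^2$. Hence $S(1)\le CY^4\le n^{1/5}$.

By Lemma 4.1, replacing the single coordinate $x_k$ by $\rho_k$ costs at most $CY^8$. This bounds the first difference. Doing the same at $k=k_0$ and $k=k_1$ bounds the second. **Q.E.D.**

### 4.2 From the slabs to the directed landscape

For integers $M\ge1$ and $j\ge1$, put $\eta=2^{-j}$ and $s_i=i\eta$. Define
$$
Z_M^j(\rho)=\max\sum_{0\le i<M/\eta}\mathcal L(x_i,s_i;x_{i+1},s_{i+1}),
$$
where $x_0=0$, $x_{M/\eta}=-M^2/2$ and $x_i\ge-s_i^2/2-\rho$. These variables decrease in $j$ to a limit $Z_M(\rho)\in[-\infty,\infty)$, which is non-decreasing in $\rho$.

We fix, once and for all, a point $\rho\in(1,2)$ at which all the monotone functions $\rho\mapsto\mathbb E\arctan Z_M(\rho)$ are continuous. Each $Z_M$ is then almost surely continuous at $\rho$. Put
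$$
X_M=Z_M(\rho)+M^3/3-2\rho M .
$$
The law of $X_M$ does not depend on the channel.

**Lemma 4.3.** *For fixed $M$ and any sequence $k=k(n)$ with $0<k<m-M$, the variable $\kappa(t_k/n)^{1/4}\,W(k,k+M)$ converges to $X_M$ in law and with all moments.*

**Proof.** The moments are bounded by Lemma 4.1, so it suffices to prove convergence in law. Let $N=N(t_k)$ and $v=w'(t_k)$. Put the origin at $q_k$ and apply the map
$$
(t,\xi)\mapsto(t-v\xi,\ \xi-vt)/\sqrt{1-v^2},
$$
which preserves the order and the law of the Poisson process. Rescale time by $N$ and space by $N^{2/3}$, and call the new coordinates $s$ and $x$.

By the choice of $N$ and $\rho_k$, the wall converges locally uniformly to $x=-s^2/2-\rho$. The point $q_{k+M}$ converges to $s=M$, $x=-M^2/2$, and the other wall recedes to infinity. Moreover
$$
N^{-1/3}\big[\Phi(q_{k+M})-\Phi(q_k)-\Lambda_v(q_k,q_{k+M})\big]\to-M^3/3+2\rho M .
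$$
The first term comes from the length of the wall, and the second from the increment of $\varphi(w')$.

Define the weight of a path as its number of points, centred and scaled as in (A.2). We must show that the largest weight $Z^{(n)}$ of a path in the domain tends to $Z_M(\rho)$. By Skorokhod's theorem we may assume that (A.2) holds almost surely. We shall use that a path from $p$ to $q$ through $z$ has weight at most
$$
\mathcal L_N(p^-;z)-\mathcal L_N(p^-;p)+\mathcal L_N(z;q^+)-\mathcal L_N(q;q^+), \tag{4.3}
$$
where $p^-$ is $p$ moved back in time by $\delta>0$, and $q^+$ is $q$ moved forward by $\delta$.

*Upper bound.* Apply (4.3) to the whole path, with $\delta=1$ and $z$ its first point on $|x|=R$. By (A.3), given $H$ there is an $R$ such that, for large $n$, all paths leaving $[-R,R]$ have weight below $-H$. Cutting the other paths at the times $s_i$ gives
$$
\limsup Z^{(n)}\le\max\big(-H,\,Z^j_M(\rho)\big).
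$$
Now let $H,j\to\infty$.

*Lower bound.* Let $\varepsilon>0$ be small, and suppose that $Z:=Z_M(\rho-2\varepsilon)>-\infty$. By (A.3), the maximizers $(x_i)$ for $Z_M^j(\rho-2\varepsilon)$ lie in a bounded set independent of $j$. Each term of the sum is at most $C\eta^{1/4}$, with $C$ random but independent of $j$. So each term is at least $Z-CM\eta^{-3/4}$.

Join these points by unrestricted optimal paths of the Poisson model, using $q_{k+M}$ as the last point. Suppose that the $i$-th piece reaches distance $\varepsilon$ from $x_i$. Then (4.3) with $\delta=\eta$ bounds its weight by
$$
-\varepsilon^2/(2\eta)+C'\eta^{1/4}+o(1).
$$
For $j$ large, and then $n$ large, this contradicts the lower bound on that term. So the whole path satisfies $x\ge-s^2/2-\rho+\varepsilon$, and it lies in the domain. Hence $\liminf Z^{(n)}\ge Z_M(\rho-2\varepsilon)$, and we let $\varepsilon\to0$. **Q.E.D.**

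###  4.3 From the directed landscape to the Gaussian law

**Proposition 4.1.** *Along $M=2^J\to\infty$, the limits*
$$
\sigma^2=\lim\frac{\mathrm{Var}\,X_M}M,\qquad\mu=-\lim\frac{\mathbb EX_M}M
$$
*exist and lie in $(0,\infty)$. The variable $W=W(0,m)$ is asymptotically Gaussian, with*
$$
n^{-1/4}\,\mathrm{Var}\,W\to\sigma^2\int_{\mathcal A}\kappa^{1/4},\qquad n^{-1/4}\,\mathbb EW\to-\mu\int_{\mathcal A}\kappa^{1/2}.
$$

**Proof.** *Step 1: the limits.* Cut $[0,m]$ at the multiples of $2^l$, and let $\Sigma_l$ be the sum of $W(\cdot,\cdot)$ over the resulting blocks. Then $\Sigma_l=W$ once $2^l\ge m$. The difference $\Sigma_{l+1}-\Sigma_l$ is a sum of at most $m2^{-l}$ variables from Lemma 4.2. They are independent, because they depend on disjoint time intervals. Summing standard deviations and means over $l\ge J$ gives
$$
\mathrm{Var}(W-\Sigma_J)\le Cm/M,\qquad0\le\mathbb E(W-\Sigma_J)\le Cm/M. \tag{4.4}
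$$

For fixed $J$, the terms of $\Sigma_J$ are independent and have bounded moments. By Lemma 4.3 all but the first and last are uniformly close to $\kappa^{-1/4}X_M$, in law and in moments. There are asymptotically $n^{1/4}\kappa^{3/4}/M$ of them per unit length of $\gamma$. Hence
$$
n^{-1/4}\,\mathrm{Var}\,\Sigma_J\to\frac{\mathrm{Var}\,X_M}M\int_{\mathcal A}\kappa^{1/4},\qquad n^{-1/4}\,\mathbb E\Sigma_J\to\frac{\mathbb EX_M}M\int_{\mathcal A}\kappa^{1/2}.
$$
By Lyapunov's theorem, $n^{-1/8}(\Sigma_J-\mathbb E\Sigma_J)$ has a centred Gaussian limit, possibly degenerate. By (4.4), the sequences $(\mathrm{Var}\,X_M/M)^{1/2}$ and $\mathbb EX_M/M$ are Cauchy. Letting $J\to\infty$ proves everything except positivity.

*Step 2: $\sigma>0$.* For $0<k<m-1$ let $\mathcal B_k=\{W(k,k+1)\ge H\}$. In the coordinates of Lemma 4.3, the chord from $q_k$ to $q_{k+1}$ clears the wall by $\rho-1/8+o(1)$. By the limit law of $T$ (see the appendix), $\mathbb P(\mathcal B_k)\ge c_H>0$ for large $n$. Independence, superadditivity and Lemmas 4.1 and 4.2 give
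$$
\mathbb E[W\mid\mathcal B_k]\ge\mathbb EW(0,k)+H+\mathbb EW(k+1,m)\ge\mathbb EW+H-C .
$$
Take $H=C+1$. Then $\mathrm{Cov}(W,\mathbf 1_{\mathcal B_k})\ge c_H$. The events $\mathcal B_k$ are independent, so Bessel's inequality yields $\mathrm{Var}\,W\ge(m-2)c_H^2$. Thus $\sigma>0$.

*Step 3: $\mu>0$.* In $Z_M^j(\rho)$ write $x_i=-s_i^2/2-\rho+z_i$. Then $z_i\ge0$, and $z_i=\rho$ at both ends. Apply (A.4) independently on each interval $[s_i,s_{i+1}]$, with slope $-(s_i+\eta/2)$, and sum by parts. This gives
$$
\mathbb EX_M\le\frac{M\eta^2}{12}+\mathbb E\max_z\Big[\sum_i\mathcal L(z_i,s_i;z_{i+1},s_{i+1})-2\eta\sum_{0<s_i<M}z_i\Big].
$$
Fix an integer $R\geq 1$, and divide the times $s_i\in(0,M)$ into $R/\eta$ residue classes modulo $R$. The penalty $2\eta\sum z_i$ is the average, over the classes, of $2R\sum_{\rm class}z_i$. For each class, use superadditivity between its consecutive times, and share each penalty between the two adjacent intervals. By scaling, the expected maximum is at most $(M/R)\,R^{1/3}e_R+O(1)$ as $M\to\infty$, where
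$$
e_R=\mathbb E\sup_{z,z'\ge0}\big[\mathcal L(z,0;z',1)-R^{4/3}(z+z')\big].
$$
By (A.3) and monotone convergence, $e_R$ tends to the mean of $F_2$, which is negative. We have shown that $-\mu\le\eta^2/12+R^{-2/3}e_R$. Choosing $R$ large and then $\eta$ small gives $\mu>0$. **Q.E.D.**

**Proof of Theorem 4.1.** We have $L_n-2n|\gamma|=\bar L((0,0),(n,0))$. Cut an optimal path at the end times of the arcs. On a straight part the increment of $\Phi$ dominates $2d$, so $\bar L$ is at most the variable $G$ of Lemma A.1. Hence
$$
L_n-2n|\gamma|\le CG+n^{1/4}\sum_{\mathcal A}W^{\rm free}_{\mathcal A}.
$$

For a lower bound, cut each straight part of the string into a fixed number of short segments. The walls are a positive distance apart. So, if the segments are short enough, each of them bounds a triangle (half of the order interval between its ends) that lies in $n\Omega$. By (A.1),
$$
L_n-2n|\gamma|\ge n^{1/4}\sum_{\mathcal A}W_{\mathcal A}-G',\qquad\|G'\|_2=O(n^{1/3}).
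$$

Lemmas 4.2 and A.1 now show that, for every $\varepsilon>0$,
$$
\Big\|L_n-2n|\gamma|-n^{1/4}\sum_{\mathcal A}W_{\mathcal A}\Big\|_2=O(n^{1/3+\varepsilon}).
$$
Since $1/3<3/8$, this error is negligible. The $W_{\mathcal A}$ are independent, and Proposition 4.1 completes the proof. **Q.E.D.**

## A Uniform estimates for passage times

Let $T(p,q)$ be the passage time restricted to one of the two half-planes bounded by the line through $p$ and $q$. The maps $(a,b)\mapsto(\theta a,b/\theta)$ show that the laws of $L(p,q)$ and $T(p,q)$ depend only on $d=d(p,q)$.

Given the number of available points, $L$ and $T$ are the longest increasing subsequences of a uniform permutation and of a uniform fixed-point-free involution. Their limit theorems, with convergence of all moments, are proved in [BDJ] and [BR]. Averaging over the number of points gives
$$
\|L(p,q)-2d\|_r+\|T(p,q)-2d\|_r\le C_r(1+d)^{1/3}\qquad(r<\infty). \tag{A.1}
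$$
Moreover $(T-2d)/d^{1/3}$ converges to a GSE Tracy–Widom law, whose support is unbounded above. The mean of $F_2$ is negative; see [BGHH, Appendix A].

We also use the directed landscape $\mathcal L$ of [DOV]. By [DV], with points written as $(t,\xi)$,
$$
\mathcal L_N(x,s;y,s'):=N^{-1/3}\big[L\big((Ns,N^{2/3}x),(Ns',N^{2/3}y)\big)-2N(s'-s)\big]\longrightarrow\mathcal L(x,s;y,s') \tag{A.2}
$$
in law, uniformly on compact subsets of $\{s<s'\}$.

The following properties are in [DOV, Section 10]. The landscape is continuous and satisfies the composition law (1.4) without walls. It is independent over disjoint time intervals, and it is invariant under translations and under the 1:2:3 scaling. For $s<s'$ in a bounded interval,
$$
\Big|\mathcal L(x,s;y,s')+\frac{(x-y)^2}{s'-s}\Big|\le C\,(s'-s)^{1/4}\log^2(2+|x|+|y|), \tag{A.3}
$$
where $C$ is random with finite moments. Finally, as processes,
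$$
\mathcal L(x+vs,s;y+vs',s')\overset d=\mathcal L(x,s;y,s')-2v(y-x)-v^2(s'-s). \tag{A.4}
$$

**Lemma A.1.** *Let $G=\sup|L(p,q)-2d(p,q)|$, over $p\le q$ in the square $0\le a,b\le n$. Then $\|G\|_2=O(n^{1/3+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** Take a grid of mesh comparable to $1/n$. Every rectangle lies between two grid rectangles, the inner one possibly empty, whose areas differ by $O(1)$. Their values of $d$ then also differ by $O(1)$. There are $O(n^8)$ grid rectangles, so (A.1) gives $\|G\|_r\le C_rn^{1/3+8/r}$. **Q.E.D.**

For $|v|<1$ put $\Lambda_v(p,q)=2(\Delta t-v\,\Delta\xi)/\sqrt{1-v^2}$. This is the linear function tangent to $2d$ in the direction $v$. If the segment $pq$ has slope $v'$, then
$$
0\le\Lambda_v(p,q)-2d(p,q)\le C\,\Delta t\,(v'-v)^2. \tag{A.5}
$$
The first inequality holds for all $p\le q$, and the second when $v,v'$ stay away from $\pm1$.

The next lemma uses the dyadic chaining of [BSS], which is also the source of the prolongation argument in Lemma 4.1.

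**Lemma A.2.** *Fix $v_0<1$ and $C_0$, and let $N$ be large and $|v|\le v_0$. Let $w\in C^1[t,t+N]$ satisfy $|w'-v|\le C_0N^{-1/3}$, with $w'$ Lipschitz of constant $C_0N^{-4/3}$. Put $\Omega=\{w\le\xi\le w+N\}$. There is a variable $Y$, with moments bounded in terms of $v_0$ and $C_0$, such that*
$$
L_\Omega(p,q)\ge\Lambda_v(p,q)-YN^{1/3}
$$
*for all $p=(t,w(t)+z)$ and $q=(t+N,w(t+N)+z')$ with $0\le z,z'\le C_0N^{2/3}$.*

**Proof.** Choose a large constant $\beta$, and then a large constant $u_*$. Let $u_j=2^{-j-1}N$ for $0\le j\le J$, where $J$ is the last index with $u_J\ge u_*$. Let $z_j$ be the least multiple of $\beta u_j^{2/3}$ that strictly exceeds $z$, and put
$$
p_j=(t+u_j,\ w(t+u_j)+z_j).
$$
For large $\beta$, the point $p_0$ does not depend on $p$.

Between the times of $p_{j+1}$ and $p_j$, the function $w$ differs from its own chord by at most $C_0u_{j+1}^{2/3}$. So the segment $p_{j+1}p_j$, and the triangle on its side away from the wall, lie in $\Omega$. The slope of this segment is $v+O(u_j^{-1/3})$. For large $u_*$ these slopes stay away from $\pm1$, and $p\le p_J$. By (A.5), each segment has $2d\ge\Lambda_v-Cu_j^{1/3}$, while $\Lambda_v(p,p_J)\le C$.

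As $p$ varies, only $O(2^{2j/3})$ segments occur at level $j$. By (A.1), the maximum of $|T-2d|$ over them has $L^r$ norm at most $C_r2^{2j/(3r)}u_j^{1/3}$. For $r\ge3$, the sum of these bounds over $j$ is $O(N^{1/3})$. This proves the estimate from $p$ to $p_0$. The time-reversed construction joins the same point $p_0$ to $q$. **Q.E.D.**
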